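# On Early and Late Aggregation for Sets of Symmetric Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network for sets of symmetric elements can share information across the set early, as DSS networks do, or only at the end. We determine the cost of this choice for every permutation group and every sequence of sum-aggregation layers. The task is to detect a weak pattern in $n$ independent elements, and the cost is the bandwidth $B$ of the aggregated features. Up to constant factors, the best network is worth $n$ elements, $\min(n,B)$ elements, or none, according to an explicit representation-theoretic criterion. Consequently, whenever some irreducible representation is absent from the elements' feature space, postponing the equivariant aggregation raises the bandwidth needed for an explicit task from $O(\log n)$ to $\Theta(n)$. The inputs have a density, so excluding a null set does not help. The main tool is a new total variation bound for sums of independent vectors. We also show that $W$ max-aggregated features are worth only $O(W)$ elements, at any depth.

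## 1. Introduction

In many learning problems the input is an unordered set whose elements have a symmetry group $H$ of their own. Examples are bursts of images, repeated measurements of a periodic signal, and the rows of a table with interchangeable columns. Maron, Litany, Chechik and Fetaya (2020) characterized the linear layers that respect both symmetries, called DSS layers. They proved that DSS networks are universal outside a null set $\mathcal E$ whenever $H$-networks are universal. Their invariant construction aggregates twice: it sums the raw elements and returns the sum to each of them, and then it sums $H$-invariant descriptors.

Their experiments raise two questions about simplifying such networks. Can the aggregation of feature maps wait until each element has been fully processed? Can sums be replaced by maxima? Universality theorems do not settle these questions, because they ignore how much information passes through the aggregation layers.

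We answer both with matching upper and lower bounds. A pattern of strength $\epsilon$ turns out to be detectable exactly when $\epsilon^2n_{\rm eff}\gtrsim1$, where the effective set size $n_{\rm eff}$ is as follows.

| Aggregation | $n_{\rm eff}$ |
|---|---|
| Early sum, bandwidth $O(\log n)$ | $n$ |
| Late sum, bandwidth $B\gtrsim\log n$ | $n$ if the pattern has a component in an irreducible representation occurring in $\mathbb R^d$; otherwise $\min(n,B)$ |
| Siamese (invariant features) | $n$ if the pattern has an invariant component; otherwise $0$ |
| Maximum, $W$ features in total, any depth | $\min(n,W)$ |

The paper makes three contributions. (1) We prove the trichotomy behind the first three rows, for arbitrary sequences of aggregation layers. (2) We deduce that the first aggregation in the construction of Maron et al. cannot in general be postponed without an exponential increase in bandwidth, even on typical inputs. (3) We prove a tight bound for max aggregation.

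## 2. Previous work

**Lower bounds for set networks.** Wagstaff et al. (2022) and Syed et al. (2026) bound the latent dimension that DeepSets needs in the worst case. Zweig and Bruna (2022) separate DeepSets from pairwise models under analytic activations. Bhattacharyya (2026) studies noisy sums and derives nearly linear lower bounds from set disjointness. These results do not involve a symmetry of the elements. Our hard tasks are easy for DeepSets, which solves them with a constant number of summed features, and become hard only when the features must be equivariant. For max pooling, Qi et al. (2017) bound the number of elements that determine the output, and Bueno and Hylton (2021) prove worst-case limits on approximating averages.

**Equivariance and lost information.** Maron et al. (2020) show that DSS networks are strictly more expressive than Siamese networks. Talhi et al. (2026) use representation theory to describe what standard graph readouts discard. Here the discarded components can be recovered by a nonlinear decoder, and we determine the cost of doing so.

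**Distributed testing.** The closest quantitative result is due to Hadar et al. (2019). Two parties need $\Theta(\epsilon^{-2})$ bits to estimate the correlation of their strings to accuracy $\epsilon$; see also the Gap-Hamming bound of Chakrabarti and Regev (2012). This gives our lower bound in special cases where the aggregated vector splits into two parts that see independent bits (Section 4.5). We know of no such reduction for general groups, and use the additive structure instead.

Two ideas in our proof are borrowed. Entropy increments control the effect of a small shift on a random walk (Benjamini et al., 2015), and a second difference can be divided between independent parts of a sum (Röllin and Ross, 2015). Bounding the two factors separately gives only $\Omega(1/\epsilon)$. Section 4.2 adds a truncation that preserves cancellation between elements and yields the optimal $\Omega(1/\epsilon^2)$.

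## 3. Preliminaries

### 3.1 Notation

The group $H\le S_d$ permutes the coordinates of $\mathbb R^d$, and $G=S_n\times H$ acts on $X=(x_1,\dots,x_n)$, with $n\ge2$. We write $\mathrm{TV}$, $\mathrm{KL}$ and $I(\cdot\,;\cdot)$ for total variation, relative entropy and mutual information. Logarithms are natural. Constants $C$ may change from line to line and never depend on $n$, $B$ or $\epsilon$.

### 3.2 Aggregation networks

A *type* is an orthogonal real representation of $H$ with a nonzero invariant vector. Thus $\mathbb R^d$ is the type of a feature map, and $\mathbb R$ is the type of an invariant feature. A *schedule* is a sequence of types $(U_1,\dots,U_r)$. A network with this schedule computes messages

$$M_t=\sum_{i=1}^n\phi_t(x_i,M_1,\dots,M_{t-1})+\xi_t\ \in\ U_t^{c_t},\qquad t=1,\dots,r,$$

and outputs an $H$-invariant function of them. Each encoder $\phi_t$ is an arbitrary measurable map, jointly $H$-equivariant in its arguments, with $\|\phi_t\|\le R_t$. The $\xi_t$ are independent standard Gaussian vectors that model finite precision. The designer chooses the number of channels $c_t$ and the scale $R_t$, so the relative noise can be arbitrarily small. The *bandwidth* is

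$$\sum_{t=1}^r c_t\dim(U_t)\,\log(2+nR_t^2).$$

It counts the aggregated numbers, weighted by their precision.

A DSS network has schedule $(\mathbb R^d,\dots,\mathbb R^d,\mathbb R)$, where the last entry is the final pooling. We single out three cases:

- **Early:** $(\mathbb R^d,\mathbb R)$, as in the universality proof of Maron et al.
- **Late:** $(\mathbb R,\dots,\mathbb R,\mathbb R^d)$. Feature maps are summed only once, just before the decoder.
- **Siamese:** $(\mathbb R,\dots,\mathbb R)$. This includes an invariant Siamese network followed by DeepSets layers.

### 3.3 Detecting a pattern

Let $\mu$ be an $H$-invariant distribution on $\mathbb R^d$ with a density. A *pattern* is a nonzero $\psi\in L^\infty(\mu)$ with $\|\psi\|_\infty\le1$ and $\mathbb E_\mu\psi=0$. For $0<\epsilon\le1/2$, put

$$d\mu_\epsilon=(1+\epsilon\psi)\,d\mu .$$

A network *detects* the pattern if it outputs $0$ with probability at least $0.9$ on independent elements from $\mu$, and $1$ with probability at least $0.9$ on independent elements from $\mu_\epsilon$. By invariance, it then also detects every $H$-translate of the pattern. Under both laws $X\notin\mathcal E$ almost surely.

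## 4. Early or late aggregation

### 4.1 Three kinds of patterns

Fix a schedule. Let $K$ be the subgroup of $H$ acting trivially on $U_1,\dots,U_{r-1}$, with $K=H$ if $r=1$. Let $N\le K$ be the subgroup acting trivially on $U_r$ as well. Both are normal in $H$. Write $\rho$ for the representation of $K$ on $U=U_r$.

An *integer relation* is a vector $a\in\mathbb Z^K$ with $\sum_ka(k)\rho(k)=0$. Let $\mathcal R\subseteq\mathbb R^K$ be the real span of the integer relations. It is closed under left and right translation. Applying a relation to the invariant vector shows that

$$\sum_k a(k)=0\qquad\text{for all }a\in\mathcal R. \tag{1}$$

Define $\psi_x\in\mathbb R^K$ by $\psi_x(k)=\psi(kx)$. The pattern $\psi$ is

- **visible** if $\psi_x\notin\mathcal R$ with positive $\mu$-probability;
- **lost** if $\sum_{k\in N}\psi(kx)=0$ almost everywhere;
- **hidden** if it is neither.

A lost pattern is not visible, because a vector that sums to zero on every coset of $N$ lies in $\mathcal R$.

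**Theorem 1.** *Fix $H$, a schedule, $\mu$ and $\psi$, and let*

$$n_{\rm eff}=\begin{cases}n&\text{if }\psi\text{ is visible},\\ \min(n,B)&\text{if }\psi\text{ is hidden},\\ 0&\text{if }\psi\text{ is lost}.\end{cases}$$

*There is a constant $C$ with the following properties.*

*(a) For every network of bandwidth at most $B$, the laws of $(M_1,\dots,M_r)$ under $\mu$ and $\mu_\epsilon$ are within $C\epsilon\sqrt{n_{\rm eff}}$ in total variation. This holds even if only the last layer counts toward the bandwidth.*

*(b) If $B\ge C\log n$ and $\epsilon^2n_{\rm eff}\ge C$, some network of bandwidth at most $B$ detects the pattern.*

Detection requires total variation at least $0.8$, so the two parts match up to constants.

The criterion can be read from characters. The simple components of $\mathbb Q[K]$ correspond to Galois conjugacy classes of irreducible characters (Serre, 1977, Chapter 12), and $\mathcal R$ is spanned by the components that $\rho$ annihilates. Hence $\psi$ is visible exactly when the representation of $K$ generated by $\psi$ contains a Galois conjugate of a constituent of $\rho$. If $\rho$ is a permutation representation, conjugation adds nothing, and $\mathcal R$ is the space of all linear relations among the permutation matrices.

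### 4.2 A total variation bound for sums

A hidden pattern does not change the mean of the last message. It can still change the fluctuations, which a decoder can exploit. The next theorem limits this effect.

**Theorem 2.** *Let $v_1,\dots,v_n\in U^c$ have norm at most $R$, and put $B=c\dim(U)\log(2+nR^2)$. Let $a_1,\dots,a_n\in\mathcal R$ satisfy $\|a_i\|_\infty\le1$. For $0\le\tau\le1/2$, let $P_\tau$ be the law of*

$$M=\sum_{i=1}^n k_iv_i+\xi ,\qquad \Pr(k_i=k)=\frac{1+\tau a_i(k)}{|K|},$$

*where $k_1,\dots,k_n\in K$ and the standard Gaussian $\xi$ are independent. Then $\mathrm{TV}(P_\epsilon,P_0)\le C\epsilon\sqrt B$, where $C$ depends only on $K$ and $\rho$.*

We first show that every relation is a combination of second differences. Let $\Gamma\subset\mathrm{End}(U)$ be the additive group generated by the matrices $\rho(k)-\mathrm{Id}$. Its members act on $U^c$ channel by channel. We write $\delta_E$ for the point mass at $E$.

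**Lemma 1.** *There are a finite set $\Lambda\subset\Gamma$ containing $0$ and a constant $C$ with the following property. For every $a\in\mathcal R$ with $\|a\|_\infty\le1$ there is an array $\kappa:K\times\Lambda\to[-C,C]$, all of whose row sums and column sums vanish, such that*

$$\sum_ka(k)\,\delta_{\rho(k)}=\sum_{k,\lambda}\kappa(k,\lambda)\,\delta_{\rho(k)+\lambda}. \tag{2}$$

*Proof.* Work in the commutative algebra of finitely supported signed measures on $\Gamma$ under convolution, with unit $1=\delta_0$. Put $y_k=\delta_{\rho(k)-\mathrm{Id}}$. The ideal $\mathcal I$ of measures of total mass zero is generated by the $y_k-1$. The identity

$$yy'-1=(y-1)+(y'-1)+(y-1)(y'-1)$$

gives the standard fact that $\gamma\mapsto\delta_\gamma-1$ is a homomorphism $\Gamma\to\mathcal I/\mathcal I^2$.

Let $a$ be an integer relation. By (1), $\sum_ka(k)(\rho(k)-\mathrm{Id})=0$, so $\sum_ka(k)y_k=\sum_ka(k)(y_k-1)$ lies in $\mathcal I^2$. It therefore equals $\sum_{k\ne e}(y_k-1)\kappa_k$ for some $\kappa_k\in\mathcal I$. Setting $\kappa_e=-\sum_{k\neq e}\kappa_k$ turns this into $\sum_ky_k\kappa_k$. Translating by $\mathrm{Id}$ gives (2), with $\kappa(k,\lambda)=\kappa_k(\{\lambda\})$. Finally, apply this to a basis of $\mathcal R$ made of integer relations and extend linearly. ∎

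*Proof of Theorem 2.* Fix an event $A$ and $\tau\in[0,1/2]$. All probabilities below use the parameter $\tau$. We have

$$\frac{d}{d\tau}P_\tau(A)=\sum_iD_i,\qquad D_i=\frac1{|K|}\sum_ka_i(k)\Pr(M\in A\mid k_i=k).$$

It suffices to show that $|\sum_iD_i|\le C\sqrt B$.

**Step 1: half of the sum absorbs shifts by the other half.** For $J\subseteq[n]$, let $S_J=\xi+\sum_{j\in J}k_jv_j$. Its density $p_J$ is everywhere positive. Define

$$|u|_J=\big\|\sqrt{p_J}-\sqrt{p_J(\cdot-u)}\big\|_{L^2},\qquad \Delta_{i,J}=\max_k|kv_i-v_i|_J .$$

The function $|\cdot|_J$ is even and subadditive. Hence

$$|(\lambda-\lambda')v_i|_J\le C\Delta_{i,J}\qquad(\lambda,\lambda'\in\Lambda). \tag{3}$$

Let $i\notin J$. We use $\Pr(k_i=k)\ge1/(2|K|)$, the inequality $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|_{L^2}^2$, and the triangle inequality to obtain

$$I(k_i;S_{J\cup\{i\}})=\sum_k\Pr(k_i=k)\,\mathrm{KL}\big(p_J(\cdot-kv_i)\,\big\|\,p_{J\cup\{i\}}\big)\ \ge\ \frac{\Delta_{i,J}^2}{4|K|}.$$

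Since the $k_j$ are independent,

$$\sum_{i\in J}I(k_i;S_J)\le I\big((k_j)_{j\in J};S_J\big)\le B/2 .$$

The last inequality is the Gaussian maximum-entropy bound, since the covariance of $S_J-\xi$ has trace at most $nR^2$. Now take $J$ uniform among all subsets of $[n]$. Reindexing the pairs $(i,J)$ with $i\notin J$ as $(i,J\cup\{i\})$ gives

$$\mathbb E_J\sum_{i\notin J}\Delta_{i,J}^2\ \le\ 4|K|\,\mathbb E_J\sum_{i\in J}I(k_i;S_J)\ \le\ 2|K|B. \tag{4}$$

**Step 2: replacing $a_i$ by a small function.** Fix $J$ and $i\notin J$. Abbreviate $p=p_J$, $v=v_i$ and $a=a_i$, and take $\kappa$ from Lemma 1. Define

$$q(s)=\min_{\lambda\in\Lambda}p(s+\lambda v),\qquad u_\lambda(s)=1-\frac{q(s-\lambda v)}{p(s)} .$$

The minimum ensures that $0\le u_\lambda\le1$. Since $1-w\le2(1-\sqrt w)$ on $[0,1]$,

$$u_\lambda(s)^2p(s)\le4\sum_{\lambda'\in\Lambda}\Big(\sqrt{p(s)}-\sqrt{p(s+(\lambda'-\lambda)v)}\Big)^2 .$$

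By (3), $\int u_\lambda^2\,p\le C\Delta_{i,J}^2$.

For every point $y$, identity (2) gives

$$\sum_ka(k)\,q(y-kv)=\sum_{k,\lambda}\kappa(k,\lambda)\,q(y-kv-\lambda v).$$

Substitute $q(s-\lambda v)=(1-u_\lambda(s))p(s)$ on both sides, with $s=y-kv$, and use $\sum_\lambda\kappa(k,\lambda)=0$. The result is

$$\sum_ka(k)\,p(y-kv)=\sum_kg_i(k,y-kv)\,p(y-kv), \tag{5}$$

where

$$g_i(k,s)=a(k)u_0(s)-\sum_\lambda\kappa(k,\lambda)u_\lambda(s).$$

We have $\int g_i(k,s)^2p(s)\,ds\le C\Delta_{i,J}^2$. Moreover, (1) and $\sum_k\kappa(k,\lambda)=0$ give $\sum_kg_i(k,s)=0$ for every $s$.

**Step 3: cancellation between elements.** Keep $J$ fixed. For $i\notin J$, put

$$Y_i=\frac{g_i(k_i,S_J)}{1+\tau a_i(k_i)} .$$

The remainder $T_i=M-S_J-k_iv_i$ is independent of $(k_i,S_J)$. By (5),

$$\mathbb E[\mathbf 1_A(M)Y_i]=\frac1{|K|}\int\Pr(y+T_i\in A)\sum_kg_i(k,y-kv_i)\,p_J(y-kv_i)\,dy=D_i .$$

Conditionally on $S_J$, the variables $Y_i$, $i\notin J$, are independent and have mean zero. Therefore

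$$\Big|\sum_{i\notin J}D_i\Big|\le\Big(\sum_{i\notin J}\mathbb EY_i^2\Big)^{1/2}\le C\Big(\sum_{i\notin J}\Delta_{i,J}^2\Big)^{1/2}.$$

Finally, $\sum_iD_i=2\,\mathbb E_J\sum_{i\notin J}D_i$. Jensen's inequality and (4) bound its absolute value by $C\sqrt B$. ∎

### 4.3 Proof of Theorem 1

Almost every $x$ has distinct coordinates, and $K$ acts freely on such vectors. Fix a measurable fundamental domain $F$ for this action, and write $x_i=k_iz_i$ with $k_i\in K$ and $z_i\in F$.

*Proof of (a).* Since $\mathrm{KL}(\mu_\epsilon\|\mu)\le\epsilon^2$, Pinsker's inequality gives the bound $\epsilon\sqrt n$ in all cases.

Suppose $\psi$ is not visible. By (1), the law of $z_i$ does not depend on $\epsilon$. Given $z_i$, the law of $k_i$ is $(1+\epsilon\psi_{z_i})/|K|$.

Every $k\in K$ fixes $M_1,\dots,M_{r-1}$, so equivariance gives

$$\phi_t(kz,M_{<t})=k\,\phi_t(z,M_{<t})\qquad(t\le r).$$

For $t<r$, the right side equals $\phi_t(z,M_{<t})$. By induction, $M_{<r}$ is a function of the $z_i$ and of $\xi_{<r}$. Condition on these variables. Then

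$$M_r=\sum_ik_iv_i+\xi_r,\qquad v_i=\phi_r(z_i,M_{<r}).$$

If $\psi$ is hidden, apply Theorem 2 with $a_i=\psi_{z_i}$ and average over the conditioning. If $\psi$ is lost, $k_iv_i$ depends only on the coset $k_iN$, which is uniform for every $\epsilon$. The two laws then coincide. ∎

*Proof idea for (b).* The first $r-1$ messages give the elements a common frame up to $K$, so the last encoder only needs to be $K$-equivariant. We use encoders of the form $\phi(kz)=w(z)\rho(k)$. For a visible pattern, the sum reveals an integer statistic of all $n$ elements. For a hidden pattern, suitable weights $w$ let the decoder recover about $\min(n,B)$ individual summands. The full proof is in Section A.1.

**Exact arithmetic.** The lower bound is not caused by the noise. Its proof also applies when the earlier messages are exact. Suppose the last layer sums $W$ integer features of $b$ bits each, exactly. After scaling the features by $O(\sqrt{\log 2W})$, rounding recovers this sum from a noisy one with probability $0.99$. Detecting a hidden pattern therefore requires $W(b+\log nW)=\Omega(\epsilon^{-2})$.

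### 4.4 Approximating invariant functions

For the early schedule $K$ is trivial, so every pattern is visible. The same holds for a late schedule if the permutation matrices of $H$ are linearly independent, which means that every irreducible representation of $H$ occurs in $\mathbb R^d$. For all other groups there is an exponential gap.

**Corollary 1.** *Suppose the permutation matrices of $H$ are linearly dependent. There are a polynomial $\psi$ and a constant $C$ such that the continuous $G$-invariant function*

$$f(X)=\max_{h\in H}\frac1n\sum_{i=1}^n\psi(hx_i),\qquad X\in[-1,1]^{n\times d},$$

*has the following properties whenever $Cn^{-1/2}\le\eta\le1/C$.*

*(a) An early network of bandwidth $O(\log n)$ computes $f$ to within $\eta$, with probability at least $0.95$ on every input.*

*(b) There are two element distributions with densities such that a late network achieving this accuracy and probability under both must have bandwidth $\Omega(\eta^{-2})$.*

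At $\eta=Cn^{-1/2}$, the late network needs bandwidth $\Omega(n)$. If its features are bounded by a polynomial in $n$, it needs $\Omega(n/\log n)$ aggregated channels, whereas the early network needs $O(1)$. The proof is in Section A.2.

**Relation to Maron et al. (2020).** On compact sets where $\sum_jx_j$ has distinct coordinates, the early network can use this exact sum as its first message. Its second encoder is then a continuous $H$-invariant function of $(x_i,\sum_jx_j)$. Under the hypothesis of their universality theorem, it can be approximated by a DSS network with the same number of aggregated channels. Corollary 1 shows that the order of their two aggregations is essential to its efficiency.

### 4.5 Examples

**Periodic signals.** Let $H$ be the dihedral group of shifts and reflections, with $d\ge3$. Let $p_+$ be the density of a randomly shifted sawtooth $(1,\dots,d)$ plus standard Gaussian noise, and let $p_-$ be its reflection. Take $\mu=(p_++p_-)/2$ and $\psi=(p_+-p_-)/(p_++p_-)$. The task is to decide whether rising and falling signals are equally common or have an imbalance of $\epsilon$.

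The shift matrices and the reflection matrices each sum to the all-ones matrix, and $\psi_x$ is a multiple of this relation. The pattern is therefore visible to early networks, hidden from late ones, and lost to Siamese ones.

**Tables.** Let $H=S_d$ with $d\ge4$, let $\mu$ be uniform on $[-1,1]^d$, and let $\psi(x)=(x_1-x_2)(x_3-x_4)/4$. This is a weak correlation between columns. It is hidden from late networks, because $(\mathrm{Id}-\rho((12)))(\mathrm{Id}-\rho((34)))=0$. For this example the lower bound can also be obtained from Hadar et al. (2019), with one party for each pair of columns.

**Images.** Let $H=\mathbb Z_\ell^2$ act by circular translation. At full resolution $\mathcal R=0$, so late aggregation loses nothing. Now suppose that the last layer sums low-pass feature maps, with frequencies in $[-\omega,\omega]^2$, where $1\le\omega<\ell/2$. If $\ell$ is even, the checkerboard character is an integer relation. The pattern $\psi(x)=\ell^{-2}\sum_{a,b}(-1)^{a+b}x_{ab}$ on the uniform cube is then hidden.

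If $\ell$ is prime, Galois conjugation multiplies a frequency by a nonzero scalar modulo $\ell$. When $(\omega+1)^2>\ell$, the pigeonhole principle puts a nonzero retained frequency on every line through the origin, so all patterns are visible. When $2\omega(\omega+1)\le\ell$, one of the $\ell+1$ lines is missed, so some pattern is hidden. The critical cutoff is thus of order $\sqrt\ell$.

## 5. Max aggregation

We now replace sums by coordinatewise maxima, as in Aittala and Durand (2018). A network of any depth with $W$ max-aggregated scalars in total computes

$$m_w=\max_i\phi_w(x_i,m_1,\dots,m_{w-1}),\qquad w=1,\dots,W .$$

**Theorem 3.** *For arbitrary measurable $\phi_w$ and exact arithmetic, the laws of $(m_1,\dots,m_W)$ under $\mu$ and $\mu_\epsilon$ are within $C\epsilon\sqrt{\min(n,W)}$ in total variation, where $C$ is an absolute constant. Conversely, if $\epsilon^2\min(n,W)$ exceeds a constant depending on $H$, $\mu$ and $\psi$, then an invariant network with two max layers and at most $W$ maxima detects the pattern.*

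*Proof idea.* We let each maximum reveal one new element, and show that this contributes $O(\epsilon^2)$ to the relative entropy. The bound includes the information that all remaining elements scored lower. See Section A.3.

## 6. Conclusion

One early sum lets a DSS network use all $n$ elements at logarithmic bandwidth. Replacing sums by maxima always loses this property. Postponing the sum loses it exactly when an irreducible representation is missing from $\mathbb R^d$. These results concern large sets and a fixed group: we have not optimized the dependence of the constants on $H$, and the constructions do not bound the size of the encoders.

# Supplementary material

## A. Proofs

### A.1 Proof of Theorem 1(b)

The first lemma is a form of the synchronization step of Maron et al. (2020), and of canonicalization (Kaba et al., 2023).

**Lemma 2.** *Let $\phi:\mathbb R^d\to U^c$ be measurable and $K$-equivariant, with $\|\phi\|\le R$. Some network with the given schedule and bandwidth $O(c\log(2+nR^2))$ has messages that determine $\sum_i\phi(x_i)+\xi$, where $\xi$ is standard Gaussian and independent of $X$.*

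*Proof.* For $t<r$, take $c_t=\dim U_t$ and $\phi_t=0$. The channels of $M_t$ almost surely span $U_t$, so $M_{<r}$ has stabilizer exactly $K$. On tuples with this stabilizer, choose a measurable equivariant map $\gamma$ to the group $H/K$. For example, send the lexicographically first point of each orbit to the identity.

The map $\phi^h(x)=h\phi(h^{-1}x)$ depends only on the coset $hK$. Set

$$\phi_r(x,M_{<r})=\big(\phi^{\gamma(M_{<r})u}(x)\big)_{u\in H/K},$$

and set $\phi_r=0$ where $\gamma$ is undefined. This encoder is $H$-equivariant, and its block $u=\gamma(M_{<r})^{-1}$ equals $\phi(x)$. ∎

Any earlier messages with stabilizer $K$ would serve equally well. For the early schedule, the exact sum $\sum_jx_j$ does so whenever its coordinates are distinct. On that set $\gamma$ is locally constant.

**Lemma 3.** *If $a\in\mathbb Z^K$ and $E=\sum_ka(k)\rho(k)\ne0$, then $\|E\|\ge\|a\|_1^{-|K|}$.*

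*Proof.* Let $A$ be the integer matrix of $a$ in the regular representation. That representation contains every irreducible one, so each eigenvalue of $E^TE$ is an eigenvalue of $A^TA$. The nonzero eigenvalues of $A^TA$ are at most $\|a\|_1^2$. Their product is a positive integer, being up to sign a coefficient of the characteristic polynomial. Each is therefore at least $\|a\|_1^{-2|K|}$. ∎

It suffices to find a test $\Phi(M)\in\{0,1\}$, not necessarily invariant, whose two error probabilities are at most $1/(10|H|)$. Indeed, under $\mu$ the tuples $M$ and $hM$ have the same law, so the invariant test $\max_h\Phi(hM)$ then detects the pattern.

Put $\beta=1/(30|H|)$. We apply Lemma 2 to

$$\phi(kz)=w(z)\rho(k)\in\mathrm{End}(U)\cong U^{\dim U}\qquad(k\in K,\ z\in F),$$

extended by zero off $KF$. This map is $K$-equivariant for every $w:F\to\mathbb R$. Choose a constant $\nu$ with $\Pr(\|\xi\|\ge\nu)\le\beta$.

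**Visible patterns.** The space $\mathcal R^\perp$ has a basis of integer vectors. For one of them, say $b$, we have $\langle b,\psi_z\rangle\ne0$ on a subset of $F$ of positive measure. Let $s(z)=\operatorname{sign}\langle b,\psi_z\rangle$, and take $w=Ls$ with $L=2\nu(2n)^{|K|}$. Then

$$\sum_i\phi(x_i)=L\sum_ka(k)\rho(k),\qquad a(k)=\sum_{i:\,k_i=k}s(z_i),\qquad\|a\|_1\le n .$$

By Lemma 3, distinct values of this sum are at least $2\nu$ apart. If $\|\xi\|<\nu$, the decoder recovers $a$ modulo $\mathcal R$, and hence

$$T=\langle a,b\rangle=\sum_is(z_i)\,b(k_i).$$

Passing from $\mu$ to $\mu_\epsilon$ increases the mean of $T$ by $\epsilon n\,\mathbb E|\langle b,\psi_z\rangle|/|K|=\Theta(\epsilon n)$. Its variance is $O(n)$ under both laws. By Chebyshev's inequality, thresholding $T$ errs with probability at most $\beta$ once $\epsilon^2n\ge C$. The bandwidth is $O(\log n)$.

**Hidden patterns.** The function $\bar\psi(x)=\sum_{k\in N}\psi(kx)$ is nonzero and has mean zero. After replacing $F$ by a translate, we can find $\theta>0$ and a subset of $F$ of measure $\alpha>0$ on which $\bar\psi\ge\theta$.

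Let $1\le m\le n$, and choose disjoint cells $Z_1,\dots,Z_m$ in this subset, each of measure $\alpha/n$. By (1), under both laws,

$$\Pr(z_i\in Z_j)=p:=|K|\alpha/n\le1/n .$$

Set $w=w_j$ on $Z_j$ and $w=0$ elsewhere. Then

$$\sum_i\phi(x_i)=\sum_{j=1}^mw_jE_j,\qquad E_j=\sum_{i:\,z_i\in Z_j}\rho(k_i).$$

By Markov's inequality, with probability at least $1-\beta$ the cells contain at most $m'=\lceil m/\beta\rceil$ of the $z_i$. On this event there are at most $2^{m|K|+m'}$ possible tuples $(E_j)$. By Lemma 3, two distinct tuples differ in some position by a matrix of norm at least $(2m')^{-|K|}$.

Draw the $w_j$ independently and uniformly from $[0,L]$. For two distinct tuples, the weighted sums are within $2\nu$ with probability at most $4\nu(2m')^{|K|}/L$. A union bound gives weights, with $L=2^{O(m)}$, for which this happens for no pair. Fix such weights. The decoder then recovers every $E_j$ with probability at least $1-2\beta$, at bandwidth $O(m+\log n)$.

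Let $T=\#\{j:E_j=\mathrm{Id}\}$. Applying $E_j$ to the invariant vector shows that $E_j=\mathrm{Id}$ exactly when $Z_j$ contains a single $z_i$ and the corresponding $k_i$ lies in $N$. Hence

$$\Pr(E_j=\mathrm{Id})=n(1-p)^{n-1}\mu_\epsilon(NZ_j),$$

with $\mu$ in place of $\mu_\epsilon$ under the other law. We have $\mu_\epsilon(NZ_j)-\mu(NZ_j)\ge\epsilon\theta\alpha/n$ and $(1-p)^{n-1}\ge1/3$. The two means of $T$ therefore differ by at least $\epsilon\theta\alpha m/3$.

Resampling one element changes $T$ by at most $2$, and changes it at all with probability at most $2mp$. The Efron–Stein inequality gives $\operatorname{Var}T\le4m$. Thresholding $T$ errs with probability at most $\beta$ once $\epsilon^2m\ge C$. Since $B\ge C\log n$, we may take $m=\Theta(\min(n,B))$. ∎

### A.2 Proof of Corollary 1

Let $\mu$ be uniform on $[-1,1]^d$. For a late schedule, $K=H$ and $N$ is trivial. By hypothesis there is $a\in\mathcal R$ with $\|a\|_1=1$. Put

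$$\psi(x)=\sum_{h\in H}a(h)\,\pi(h^{-1}x),\qquad \pi(x)=x_1x_2^2\cdots x_d^d .$$

The monomials in this sum are distinct, so $\psi\ne0$. It is bounded by $1$ on the cube and has mean zero by (1). Also $\psi_x(k)=\sum_{g\in H}a(kg^{-1})\pi(gx)$, which is a combination of translates of $a$. Thus $\psi$ is hidden.

For (a), apply Lemma 2 with the early schedule to $\phi(x)=(\psi(hx))_{h\in H}$, extended by zero off the cube. The largest coordinate of $M_2/n$ is an invariant output. It is within $O(1/n)$ of $f(X)$ with probability at least $0.95$.

For (b), let $\epsilon=4\eta/\mathbb E_\mu\psi^2$, so that $\mathbb E_{\mu_\epsilon}\psi=4\eta$. If $C$ is large, then $\epsilon\le1/2$. Chebyshev's inequality gives $f<\eta$ under $\mu$ and $f>3\eta$ under $\mu_\epsilon$, each with probability at least $0.95$. Thresholding an $\eta$-accurate network at $2\eta$ therefore detects the pattern. Theorem 1(a) gives $B=\Omega(\epsilon^{-2})=\Omega(\eta^{-2})$. ∎

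### A.3 Proof of Theorem 3

**Lower bound.** The bound $\epsilon\sqrt n$ follows from Pinsker's inequality, so assume $W<n$. We may also assume $\epsilon\le1/5$.

Give each element an independent uniform label to break ties. At step $w$, reveal the element, with its label, that has the largest value of $\phi_w$ among those not yet revealed. The revealed elements determine $m_1,\dots,m_w$.

Given the history before a step, the $\ell$ remaining elements are independent draws from the original law conditioned on a set determined by that history. Call these conditional laws $P$ under $\mu$ and $Q$ under $\mu_\epsilon$. Then

$$|dQ/dP-1|\le\zeta:=\frac{2\epsilon}{1-\epsilon}\le\frac12 .$$

Let $F_P(y)$ and $F_Q(y)$ be the masses below $y$ in the current order. They satisfy

$$|F_Q-F_P|\le\zeta\min(F_P,1-F_P),\qquad 1-F_P\le2(1-F_Q).$$

The next revealed element has likelihood ratio $L=(dQ/dP)\,(F_Q/F_P)^{\ell-1}$. Since $|F_Q/F_P-1|\le\zeta\min(1,2(1-F_P))$,

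$$|\log L|\le2\zeta+4\zeta\ell\,(1-F_P).$$

Under each law, its own distribution function at the revealed element is distributed as the maximum $V$ of $\ell$ independent uniform variables, and $\mathbb E[\ell^2(1-V)^2]\le2$. Hence $\mathbb E\log^2L\le C\zeta^2$ under both laws.

The inequality $(L-1)\log L\le(1+L)\log^2L$ now bounds the symmetrized relative entropy of the step by $C\zeta^2$. The chain rule and Pinsker's inequality give $\mathrm{TV}\le C\epsilon\sqrt W$.

**Upper bound.** The first layer computes $\max_ix_i\in\mathbb R^d$, whose coordinates are almost surely distinct. As in Lemma 2, a second, invariant layer can then maximize arbitrary features, at the cost of a factor $|H|$ in their number.

Choose constants $\theta>0$ and $0<\alpha\le1/2$ with $\mu(\psi\ge\theta)\ge\alpha$. For $m\le n$, take as features the indicators of $m$ disjoint subsets of $\{\psi\ge\theta\}$, each of measure $\alpha/n$. The maxima give the number of occupied subsets. Its means under the two laws differ by at least

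$$m\Big[\big(1-\tfrac{\alpha}{n}\big)^n-\big(1-\tfrac{(1+\epsilon\theta)\alpha}{n}\big)^n\Big]=\Omega(\epsilon m),$$

and its variance is $O(m)$ by the Efron–Stein inequality. We threshold this count and make the test invariant as in Section A.1. The network uses $d+|H|m$ maxima and succeeds when $\epsilon^2m\ge C$, so $m=\Theta(\min(n,W))$ suffices. ∎
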